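# Optimal ω-Regular Robustness against Unobserved Output Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** One execution is more robust than another if more of it has to be changed before the specification fails. For instance, if grants must recur, an execution that grants at every second tick is harder to spoil than one that grants at every hundredth. We ask for the best *system* in this sense. The *margin* of a reactive system wrt a non-universal ω-regular language is the least long-run rate (upper density) of changes to its outputs that can cause a violation. The inputs are reliable, and the system does not see the changes. Maximizing the margin is a mean-payoff game with partial observation, and such games are undecidable in general. We show that, over systems with unrestricted memory, the optimal margin is rational, is attained, and can be computed together with an optimal system. Comparing it with a given rational is Ackermann-complete. In contrast, it is undecidable whether a *finite-state* system achieves a given margin. Both lower bounds hold already for co-safety properties in LTL.

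## 1 Introduction

An ω-regular specification carries no numbers, yet some of its models are plainly safer than others. Tabuada and Neider [23] extracted five degrees of satisfaction from an LTL formula. Fisman and Sudit [10] refined these into an infinite preference order on lasso words that depends on the language alone.

The first requirement of [10] says that, among accepted words, a word should be preferred if more changes are needed to take it out of the language. The value defined there does not count changes. It averages colors of letters, derived from natural ranks. Here we take the requirement literally and address the question behind it: *given only an ω-regular specification, what is the highest rate of faults that a system can withstand, and which system withstands it?*

**Example 1.1 (Mixed blocks).** The inputs are $0$ and $\#$, and each $\#$ ends a block of ticks. The outputs are $a$ and $b$. The specification says that if there are infinitely many blocks, all of length at least two, then infinitely many of them contain both outputs. Spoiling a block with $i$ occurrences of $a$ and $j$ of $b$ takes $\min(i,j)$ changes. A system that alternates therefore survives every fault rate below $1/3$. No system does better, since the environment may use blocks of length three.

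The two ways of spoiling a block can differ in cost by an unbounded amount, and the system cannot tell which one is under way. In general it has to defend against all hidden attacks at once, and the information it needs ranges over an infinite set.

**Notions of robustness.** Simulation distances [5] and model measuring [14] quantify how many errors a *given* system tolerates. Other works rely on an error model supplied by the user [4, 8]. Optimally resilient controllers [17] maximize the *number* of tolerated disturbances, and Grover et al. [13] consider their frequency in stochastic models with safety and reachability objectives. In both, the controller sees the true state. Likewise, the runtime consultants of [11] see the actions actually taken.

Without inputs, our question becomes one of worst-case repair or covering. Rationality and computability are known for the per-character repair cost of regular languages [2] and for the covering radius of primitive sofic shifts [16]. These results use the fact that the costs of competing repairs within a component stay a bounded distance apart. Example 1.1 shows that reliable inputs destroy this property.

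With inputs and hidden faults, we face a mean-payoff game with partial observation. These games are undecidable [6, 15]. The decidable classes of [15] admit finite-memory strategies, which do not suffice here (Example 3.4).

**The results.** Let $\mathrm{opt}(L)$ be the supremum of the margins of all systems wrt $L$ (Definition 3.1). The language may be given by a Büchi automaton, a parity automaton or an LTL formula, and the alphabets are part of the input.

**Theorem 1.2.** *For non-universal ω-regular languages $L$, with unobserved output faults measured by upper density, the following hold.*

1. *The number $\mathrm{opt}(L)$ is rational. One can compute it, together with a program for a system that attains it. This system may need unbounded memory.*
2. *Given $L$ and a rational $\theta$, deciding $\mathrm{opt}(L)\ge\theta$ and deciding $\mathrm{opt}(L)>\theta$ are both Ackermann-complete.*
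3. *It is undecidable whether some finite-state system has margin at least $\theta$, and whether some finite-state system has margin greater than $\theta$.*

*The lower bounds hold for LTL-definable co-safety languages.*

Thus realizability with a given margin is decidable, while finite-state realizability is not. In classical ω-regular synthesis the two questions coincide.

**The approach.** What separates our games from general ones is that the system's outputs determine what an attack *costs*, but never whether it is *possible*. From this we show that the optimum is the minimum of finitely many local rates, each of which can be kept up with a known bounded deficit. A fractional-part argument on top of Dickson's lemma shows that these rates are rational. For undecidability we use the fact that a finite-state system must balance two attacks at every exchange rate between them. We make this easy at all exchange rates except the golden ratio, where it amounts to the emptiness problem for probabilistic automata.

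The longer proofs are given in the appendix.

## 2 Preliminaries

For a word $x$ we write $x[..t]$ for its prefix of length $t$, and $x(s..t]$ for the letters at positions $s+1,\dots,t$. We fix finite non-empty alphabets $I$ of inputs and $O$ of outputs, and view a word over $I\times O$ as a pair $(x,y)$. Throughout, $L\subsetneq(I\times O)^\omega$ is ω-regular. It is *co-safety* if each of its words has a prefix all of whose extensions are in $L$. We write NBA for nondeterministic Büchi automaton and MSCC for maximal strongly connected component. Paths and cycles may repeat states, and cycles are non-empty.

A *system* is a function $\sigma:I^*\to O$. On input $x$ it produces the word $\sigma(x)$ whose $t$-th letter is $\sigma(x[..t-1])$. It is *finite-state* if a finite Moore machine computes it. Its *residual* $\sigma/u$ maps $u'$ to $\sigma(uu')$. Systems that see the current input before answering are covered by delaying the outputs in $L$ by one tick.

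Vectors are compared component-wise, and a scalar added to a vector is added to every entry. A sequence $v_0,v_1,\dots$ is *bad* if there are no $j<k$ with $v_j\le v_k$. By Dickson's lemma, bad sequences over $(\mathbb N\cup\{\infty\})^d$ are finite. The class ACKERMANN consists of the problems decidable in time $\mathrm{Ack}(p(n))$ for some primitive recursive $p$, and hardness is under primitive recursive reductions [20]. We use three known results.

**Fact 2.1 ([7, 20]).** There is a primitive recursive $p$ such that every bad sequence over $\mathbb N^d$ in which the entries of $v_j$ are at most $M(j+1)$ has length at most $\mathrm{Ack}(p(d+M))$.

A bound of the same form holds if entries $\infty$ are allowed: replace a finite entry $k$ by $(k,1,0)$, and $\infty$ by $(0,0,1)$.

A *reset machine* is a nondeterministic finite control with counters that start at zero. A transition increments a counter, decrements a positive counter, or resets a counter to zero.

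**Fact 2.2 ([21, 20]).** For reset machines, both reachability of a control state and existence of an infinite run are Ackermann-hard.

A *probabilistic automaton* has a rational initial distribution $\alpha$, a rational stochastic matrix $M_a$ for each letter $a$, and a 0/1 column vector $f$. It assigns the probability $\Pr(a_1\cdots a_k)=\alpha M_{a_1}\cdots M_{a_k}f$.

**Fact 2.3 ([18, 12]).** It is undecidable whether $\Pr(w)>1/2$ for some word $w$.

## 3 Defining the margin

**Definition 3.1 (Margin).** For $y,y'\in O^\omega$ let
$$\mathrm{rate}(y,y')=\limsup_{t\to\infty}\tfrac1t\,|\{s\le t: y_s\ne y'_s\}|.$$
The *margin* of a word and of a system are
$$\mathrm{mrg}_L(x,y)=\inf\{\mathrm{rate}(y,y') : (x,y')\notin L\},\qquad \mathrm{mrg}_L(\sigma)=\inf_{x}\ \mathrm{mrg}_L(x,\sigma(x)),$$
where $\inf\emptyset=\infty$. The *optimal margin* is $\mathrm{opt}(L)=\sup_\sigma \mathrm{mrg}_L(\sigma)$.

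Since $L$ is not universal, $\mathrm{opt}(L)\in[0,1]$. A system has margin at least $\theta>0$ iff it satisfies $L$ on every input under every corruption of its outputs of rate below $\theta$. The definition refers to the language only. It uses $\limsup$, as does the normalized edit distance on infinite words [9].

**Example 3.2 (Recurrence and response time).** Suppose all letters are outputs. Wrt $\infty a$ (infinitely many $a$'s), the margin of a lasso word is the frequency of $a$ in its period. Wrt $\infty aa$, the words $a^\omega$ and $(aab)^\omega$ have margins $1/2$ and $1/3$. Wrt $\mathbf G(a\to\mathbf Fb)$, the word $(ac^ib)^\omega$ has margin $1/(i+2)$, so faster responses are preferred, as [10] asks.

**Remark 3.3 (Comparison with the robustness value).** The margin is not the value of [10]. Wrt $\infty a\wedge(\infty aa\to\infty aaa)$, that work prefers $(ab)^\omega$ to $(aaab)^\omega$ in order to avoid debts, whereas the margins are $0$ and $1/4$, resp. So avoiding debts conflicts with a literal count of changes. The margin also ignores the transient part and does not grade rejected words. In particular, $\mathrm{opt}(L)=0$ whenever some finite prefix already violates $L$.

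**Example 3.4 (Memory matters).** Let $L=\infty a\wedge\infty b$, with a single input letter. A finite-state system produces a lasso word, so its margin is at most $1/2$. The word $a^{1!}b^{2!}a^{3!}b^{4!}\cdots$ has margin $1$.

## 4 Towards the optimal margin

We first isolate the property of the fault model that we need.

**Definition 4.1 (Cost automaton).** A *cost automaton* is a non-empty NBA over $I$, possibly with parallel edges, with a cost $c(e,o)\in\{0,\dots,W\}$ for each edge $e$ and output $o$. For a path $\pi=e_1\cdots e_t$ labeled $u$, let
$$\mathrm{cost}_\sigma(\pi)=\sum_{s=1}^t c\big(e_s,\sigma(u[..s-1])\big).$$
The *value* $\mathrm{val}(\sigma)$ is the infimum of $\limsup_t \mathrm{cost}_\sigma(\pi[..t])/t$ over all accepting runs $\pi$, on all inputs.

Take an NBA for the complement of $L$. Turn each transition labeled $(i,o')$ into an edge labeled $i$ that costs $0$ if $o=o'$ and $1$ otherwise. Then $\mathrm{val}(\sigma)=\mathrm{mrg}_L(\sigma)$ for all $\sigma$. Until the end of Section 5.2 we work with an arbitrary cost automaton with $n$ states.

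A state $q$ is *live* if it is reachable and lies on a cycle through an accepting state. We write $C_q$ for its MSCC.

**Definition 4.2 (Sustained rate).** A system $\sigma$ *sustains* $\theta$ from a live state $q$ with *credit* $D$ if
$$\mathrm{cost}_\sigma(\pi)\ge\theta|\pi|-D$$
for every finite path $\pi$ that starts at $q$ and stays in $C_q$. Let $\mathrm{val}_q\in[0,W]$ be the supremum of the rates that some system sustains from $q$ with some credit.

In general games with partial observation, the existence of a sufficient credit is undecidable [6]. Here the adversary can always return to $q$ and repeat a successful attack, so one fixed credit is enough.

**Lemma 4.3 (Uniform credit).** *Let $q$ be live.*

1. *Some system sustains $\mathrm{val}_q$ from $q$ with credit $nW$.*
2. *If $\theta>\mathrm{val}_q$, there is $N$ such that for every system $\sigma$, some cycle $\pi$ at $q$ of length at most $N$ has $\mathrm{cost}_\sigma(\pi)<\theta|\pi|$.*

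The system does not know when the attack passes through $q$, so it must be able to start its defence late. Let $P(q,u)$ be the set of states reachable from $q$ inside $C_q$ on input $u$. For each set $P$ of this form, fix a shortest word $u_P$ with $P(q,u_P)=P$. By the subset construction, $|u_P|<2^n$.

**Lemma 4.4 (Late start).** *Let $\sigma$ sustain $\theta\ge0$ from $q$ with credit $D$, and let $P=P(q,u)$. Every path $\pi$ in $C_q$ that starts in $P$ satisfies*
$$\mathrm{cost}_{\sigma/u_P}(\pi)\ge\theta|\pi|-D-2^nW.$$

*Proof.* Prefix $\pi$ with a path from $q$ labeled $u_P$. This prefix costs at most $2^nW$. ∎

**Theorem 4.5 (The optimum is local).** *The supremum of $\mathrm{val}(\sigma)$ over all systems is attained, and it equals $\min\{\mathrm{val}_q: q\text{ live}\}$.*

The optimal system guesses a time and a live state through which the attack has passed. There are countably many guesses, and it devotes infinitely many phases to each. Every phase is much longer than the whole past, as in the treatment of conjunctions of $\limsup$ objectives in [24].

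## 5 Computing the optimal margin

Fix a live state $q$. Given a system $\sigma$ and an input $u$, the *cost vector* $v_u\in(\mathbb N\cup\{\infty\})^{C_q}$ maps $p$ to the least cost of a path in $C_q$ from $q$ to $p$ labeled $u$. We have $v_{ui}=T_{i,\sigma(u)}(v_u)$, where
$$T_{i,o}(v)(p')=\min\{v(p)+c(e,o) : e\text{ is an edge of }C_q\text{ from }p\text{ to }p'\text{ labeled }i\}.$$
Each $T_{i,o}$ is monotone and commutes with adding a scalar.

### 5.1 The optimal margin is rational

We call $u$ *θ-covering* (for $\sigma$) if it has a proper prefix $u'$ with $v_u\ge v_{u'}+\theta(|u|-|u'|)$. For rational $\theta$, the next lemma is the self-covering tree argument of [6]. The point is that it holds for irrational $\theta$ as well.

**Lemma 5.1 (Folding).** *Let $\theta\ge0$ be real.*

1. *If $\sigma$ sustains $\theta$ from $q$, then every infinite input has a θ-covering prefix.*
2. *If every infinite input has a θ-covering prefix, then some finite-state system sustains a rational $\theta'\ge\theta$ from $q$.*

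Apply the lemma to the system of Lemma 4.3(1). The rational $\theta'\ge\mathrm{val}_q$ that it yields is sustained, so it cannot exceed $\mathrm{val}_q$.

**Corollary 5.2.** *The number $\mathrm{val}_q$ is rational, and a finite-state system sustains it from $q$.*

### 5.2 Deciding thresholds

**Proposition 5.3.** *Given a rational $\theta$, both $\mathrm{val}_q\ge\theta$ and $\mathrm{val}_q>\theta$ are decidable in ACKERMANN. If $\mathrm{val}_q\ge\theta$, one can also construct a finite-state system that sustains $\theta$ from $q$.*

By Lemma 4.3, the first question is an energy game with partial observation and fixed credit, as in [6, 19]. For the second we show that it suffices to reach one explicit level of surplus. We then compute backwards over upward-closed sets, as in [1].

**Theorem 5.4 (Optimal synthesis).** *Given a cost automaton, one can compute the rational number $\max_\sigma\mathrm{val}(\sigma)$ and a program for a system that attains it.*

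*Proof.* For each live $q$, enumerate the rationals until one satisfies $\mathrm{val}_q\ge\theta$ but not $\mathrm{val}_q>\theta$. This terminates by Corollary 5.2. Proposition 5.3 then gives a finite-state system that sustains $\mathrm{val}_q$. The proof of Theorem 4.5 combines these systems by a computable schedule. ∎

Together with Theorem 4.5 and Proposition 5.3, this proves Theorem 1.2(1) and the upper bounds in Theorem 1.2(2).

### 5.3 Two cheaper questions

The cost drops if we ask only for a positive margin, or if inputs may be corrupted too. In the latter variant, the margin of a word is the infimum of the rates of changes to whole letters of $I\times O$ that take it out of $L$.

**Proposition 5.5.** *Suppose the complement of $L$ is given by an NBA with $n$ states.*

1. *Whether $\mathrm{opt}(L)>0$ is decidable in exponential time. If so, some finite-state system has margin at least $2^{-n}$.*
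2. *If both inputs and outputs may be changed, the optimal margin over all systems is computable in exponential time.*

For LTL both bounds are doubly exponential, like ordinary LTL synthesis.

## 6 The limits of robust synthesis

### 6.1 Register games

Both lower bounds go through one intermediate model.

**Definition 6.1 (Register machine).** A *register machine* of dimension $d$ has finitely many control states, one of which is the initial state *home*. It has finitely many registers, each holding a vector in $\mathbb Z^d$, initially zero. Two of them are the *base* $r_0$ and the *clock* $h$.

Each state enables finitely many *moves*, and each move has a finite non-empty set of *replies*. A reply specifies the next state and a simultaneous assignment $r:=r'+z$ to every register $r$. The register $r'$ and the constant $z\in\mathbb Z^d$ depend on $r$. There are two kinds of replies.

- A reply that *closes at* $r+z$, where $r\ne h$, assigns $r+z$ to all registers and goes home.
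- A *continuing* reply goes to a state other than home, keeps $r_0$, sets $h:=h-1$, and computes no other register from $h$.

A move has at most one continuing reply. Every state enables the move *abort*, whose only reply closes at $r_0-1$. We let $\Delta\ge1$ bound the absolute values of the entries of all constants.

**Definition 6.2 (Register game).** Fix an integer *penalty* $K\ge1$. In each round the *controller* requests an enabled move. The environment then executes an enabled move with a reply of its choice. If this move is not the requested one, the controller is *overruled*, and $K$ is added to all registers. A play without overruling is *obedient*.

An *episode* lasts from one visit to home until the next. All registers are equal at home, and the increase of their common value is the *gain* of the episode.

A *thread* of a play consists of a coordinate $j$ and registers $r^0,r^1,\dots$ such that round $t$ computes $r^t$ from $r^{t-1}$. Its *weight* $w_t$ is coordinate $j$ of $r^t$ after round $t$. By König's lemma, every play has a thread in every coordinate.

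Threads will be the hidden attacks, and overruling will be paid for by faults.

**Lemma 6.3 (From games to languages).** *From a register machine and a penalty one can compute, in elementary time, an LTL-definable non-universal co-safety language $L$, a rational $\theta$ and an integer $\ell\ge1$ with the following properties.*

1. *Suppose a controller keeps all registers at least $\delta t-C$ after $t$ rounds of every play, for constants $\delta$ and $C$. Then some system has margin at least $\theta+\delta/\ell$. It is finite-state if the controller has finite memory.*
2. *Every system $\sigma$ induces a controller, with finite memory if $\sigma$ is finite-state, such that every thread of each of its obedient plays satisfies*
$$\mathrm{mrg}_L(\sigma)\le\theta+\tfrac1\ell\limsup_t w_t/t.$$

*Both items remain true if $\limsup$ is replaced by $\liminf$ here and in Definition 3.1.*

A *script* is a sequence of moves that forms one episode when the environment obeys and continues whenever it can. Its *exits* are the gains obtained if the environment instead gives any closing reply to one of its moves, including the last. Its *offsets* are the differences $r-r_0$, for $r\ne h$, at the beginnings of its rounds.

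A *price* is a probability vector $\lambda\in\mathbb R^d$. Given an integer $E\ge0$, a script is *λ-profitable* if $\lambda\cdot z>0$ for all its exits $z$ and $\lambda\cdot z\ge-E$ for all its offsets $z$.

**Lemma 6.4 (Balancing).** *Let $K=E+\Delta+2$. If every price $\lambda$ has a λ-profitable script, then there are $\delta>0$ and $C$ such that a finite-memory controller keeps all registers at least $\delta t-C$ after $t$ rounds of every play.*

The proof follows Blackwell's approachability argument [3]: the controller uses its current debt as the price.

### 6.2 Ackermann-hardness

**Theorem 6.5.** *Both $\mathrm{opt}(L)>\theta$ and $\mathrm{opt}(L)\ge\theta$ are Ackermann-hard, already for LTL-definable co-safety languages.*

The proof uses dimension one. It stores the counters of a reset machine as offsets, and an illegal decrement lets the environment close the episode at a loss.

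### 6.3 Finite-state systems

A system with unbounded memory can defend two coordinates in separate phases. A finite-state system must defend both at once, and so it must do well at every price, including the irrational ones.

Let $\varphi$ be the golden ratio and let $\lambda^*=(1,\varphi)/(1+\varphi)$. Using the Fibonacci matrix, we build a component that has a profitable script for every price except $\lambda^*$. At $\lambda^*$, the numbers $\lambda^*\cdot z$ for $z\in\mathbb Z^2$ are dense in the reals. Offsets can then store numbers with arbitrary precision while their prices stay bounded, and a second component uses them to simulate a probabilistic automaton.

**Theorem 6.6.** *Given an LTL-definable co-safety language $L$ and a rational $\theta$ for which one of the following holds, it is undecidable which one does.*

- *Some finite-state system has margin greater than $\theta$.*
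- *Every finite-state system has margin less than $\theta$.*

*Moreover, if rates are defined by $\liminf$, it is undecidable whether some system with unrestricted memory has margin greater than $\theta$.*

This completes Theorem 1.2. The last statement shows that the use of upper density in its positive part is essential.

## 7 Conclusions

Counting changes gives a semantic notion of robustness for which optimal synthesis is possible. Every non-universal ω-regular specification has a rational, computable optimal margin against unobserved output faults. It is attained by finitely many finite-state machines run on a fixed schedule of growing phases. Exact comparison with a threshold is Ackermann-complete, and insisting on a single finite-state machine makes the problem undecidable.

Our lower bounds use the Boolean structure of the specification freely, so the complexity for restricted fragments such as GR(1) remains open. It would also be interesting to combine the margin with a measure of the transient part, as [10] does for words.

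## A Omitted proofs

### Proof of Lemma 4.3 (Uniform credit)

For $\theta\ge0$, let $S_\theta$ be the set of systems $\sigma$ with $\mathrm{cost}_\sigma(\pi)\ge\theta|\pi|$ for every cycle $\pi$ at $q$. A path from $q$ inside $C_q$ can be completed to a cycle by at most $n$ edges, which cost at most $nW$. Hence every $\sigma\in S_\theta$ sustains $\theta$ with credit $nW$.

Suppose $S_\theta=\emptyset$. The systems form the compact product space $O^{I^*}$. For each cycle $\pi$ at $q$, the systems with $\mathrm{cost}_\sigma(\pi)<\theta|\pi|$ form an open set, and these sets cover the space. So finitely many cycles already give a cover. They have finitely many possible costs, so there is $\theta'<\theta$ such that for every system one of them costs at most $\theta'|\pi|$.

Given any $\sigma$, we build longer and longer paths from $q$ by appending, after input $u$, such a cycle for $\sigma/u$. These paths have average cost at most $\theta'$. Hence no rate above $\theta'$ is sustained, and $\mathrm{val}_q<\theta$.

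It follows that $S_{\mathrm{val}_q}\neq\emptyset$, which gives item 1. If $\theta>\mathrm{val}_q$, then $S_\theta=\emptyset$ by the first paragraph, and the finite family of cycles gives item 2. ∎

### Proof of Theorem 4.5 (The optimum is local)

*Upper bound.* Let $q$ be live, let $\theta>\mathrm{val}_q$, and let $\sigma$ be a system. We build a run that first goes to $q$. Then, for $j=1,2,\dots$, it takes $j$ cycles given by Lemma 4.3(2), each chosen for the current residual of $\sigma$, followed by one fixed cycle through an accepting state.

This run is accepting. Among its first $t$ edges, only $O(\sqrt t)$ lie outside completed cycles of average cost below $\theta$. Hence $\mathrm{val}(\sigma)\le\theta$.

*Lower bound.* Let $\theta=\min_q\mathrm{val}_q$. For each live $q$, let $\sigma_q$ sustain $\theta$ from $q$, and let $D$ be a credit that works for all of them. Fix a computable sequence $(t_j,q_j)_{j\ge1}$ in which every pair of a natural number and a live state occurs infinitely often.

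Phase $j$ consists of the positions $j!+1,\dots,(j+1)!$. If $t_j\le j!$, the system computes $P=P(q_j,x(t_j..j!])$ from the input $x$ read so far. It then plays $\sigma_{q_j}/u_P$ on the inputs of the phase. All other outputs are some fixed letter.

Consider an accepting run. At some time $t$ it is in a live state $q$ and never leaves $C_q$ afterwards. For infinitely many $j$ we have $(t_j,q_j)=(t,q)$ and $t\le j!$. At the start of such a phase the run is in $P$. By Lemma 4.4, and since costs are non-negative, its first $(j+1)!$ edges cost at least
$$\theta\big((j+1)!-j!\big)-D-2^nW.$$
Dividing by $(j+1)!$ shows that its $\limsup$ average cost is at least $\theta$. ∎

### Proof of Lemma 5.1 (Folding)

*Item 1.* Choose times $t_1<t_2<\cdots$ along which the fractional part of $\theta t_j$ is non-increasing. If $\theta$ is rational, take the multiples of its denominator. Otherwise the fractional parts of $\theta t$ for $t\ge1$ are positive and accumulate at $0$, so such times exist.

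Fix an infinite input $x$. The vectors $v_{x[..t_j]}-\lfloor\theta t_j\rfloor$ have entries in $\mathbb Z\cup\{\infty\}$, and they are bounded below because $\sigma$ sustains $\theta$. By Dickson's lemma there are $j<k$ with
$$v_{x[..t_k]}\ \ge\ v_{x[..t_j]}+\lfloor\theta t_k\rfloor-\lfloor\theta t_j\rfloor\ \ge\ v_{x[..t_j]}+\theta(t_k-t_j).$$
The second inequality holds by the choice of the times.

*Item 2.* The words with no θ-covering prefix form a tree $U$, which is finite by König's lemma. Each word $u\in UI\setminus U$ is θ-covering. Fix a witnessing prefix $u'\in U$ and put $k_u=|u|-|u'|$. Finite entries are integers, so $v_u\ge v_{u'}+\lceil\theta k_u\rceil$. Let $\theta'$ be the least of the finitely many ratios $\lceil\theta k_u\rceil/k_u$. It is rational and at least $\theta$.

Define a system with state set $U$ and initial state $\varepsilon$. In state $u$ it outputs $\sigma(u)$. On input $i$ it moves to $ui$ if $ui\in U$, and to $(ui)'$ otherwise.

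We claim that if it is in state $u$ after $t$ inputs, then its own cost vector is at least $v_u+\theta'(t-|u|)$. This holds for $t=0$. Applying $T_{i,\sigma(u)}$ gives the lower bound $v_{ui}+\theta'(t+1-|ui|)$ for the next vector. If $ui\notin U$, this is at least $v_{(ui)'}+\theta'(t+1-|(ui)'|)$, so the claim follows by induction. As $v_u\ge0$ and $U$ is finite, the new system sustains $\theta'$. ∎

### Proof of Proposition 5.3

We may assume $\theta=a/b\in[0,W]$ with integers $a\ge0$ and $b\ge1$. Let $\hat T_{i,o}$ be defined like $T_{i,o}$, with the *weights* $b\,c(e,o)-a$ in place of the costs. These maps update the vectors $\hat v_u=b\,v_u-a|u|$. Call a vector *safe* if all its entries are at least $-bnW$.

*Deciding $\mathrm{val}_q\ge\theta$.* The finite entries of $\hat v_u$ are at most $bW|u|$. Fact 2.1 therefore gives an Ackermannian bound $\Lambda$ such that any $\Lambda+1$ initial vectors along an input, if all are safe, include a pair $\hat v_{u'}\le\hat v_u$ with $u'$ a proper prefix of $u$. This inequality says that $u$ is θ-covering.

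If $\mathrm{val}_q\ge\theta$, then by Lemma 4.3 some system keeps the vector safe forever. Conversely, if a system keeps it safe for $\Lambda$ steps on all inputs, then the construction of Lemma 5.1(2) yields a finite-state system that sustains $\theta$. So it suffices to search the game tree of depth $\Lambda$.

*Deciding $\mathrm{val}_q>\theta$.* Let $H=b2^nW+1$. Define sets of safe vectors over $\mathbb Z\cup\{\infty\}$ by
$$V_0=\{v: v\ge H\},\qquad V_{j+1}=V_j\cup\{v\text{ safe}:\exists o\,\forall i.\ \hat T_{i,o}(v)\in V_j\}.$$
We claim that $\mathrm{val}_q>\theta$ iff $\hat v_\varepsilon\in V_N$ for some $N$.

If $\mathrm{val}_q>\theta$, the system of Lemma 4.3(1) ensures $\hat v_u\ge b(\mathrm{val}_q-\theta)|u|-bnW$. Its vectors are safe, and they lie in $V_0$ once $|u|$ is large enough. Hence $\hat v_\varepsilon\in V_N$ for some $N$.

Conversely, let $\hat v_\varepsilon\in V_N$. Then some system $\sigma$ reaches $V_0$ within $N$ steps on every input. Let $P=P(q,u)$ be non-empty. On each prefix of $u_P$ the vector has a finite entry, and all finite entries are at most $H-1$. So on inputs extending $u_P$, the set $V_0$ is first reached strictly after $u_P$. Consequently $\sigma/u_P$ forces, within $1$ to $N$ steps, a moment at which every path in $C_q$ that started in $P$ has weight at least $1$.

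Now play in segments. At the start of each, let $P=P(q,u)$ for the input $u$ read so far, and follow $\sigma/u_P$ until that moment. If $P$ is empty, no paths remain and we play arbitrarily. Every path of length $t$ from $q$ in $C_q$ then has weight at least $\lfloor t/N\rfloor-aN$. So $\theta+1/(bN)$ is sustained, which proves the claim.

It remains to bound $N$. Each $V_j$ is upward closed, by monotonicity. For a scalar $M$ we have
$$\hat T_{i,o}(\min(v,M))\ge\min(\hat T_{i,o}(v),M-a),$$
with minima taken entry-wise. By induction on $j$, it follows that $v\in V_j$ implies $\min(v,M)\in V_j$ for all integers $M\ge H+ja$.

Hence, whenever $V_{j+1}\ne V_j$, there is $z_j\in V_{j+1}\setminus V_j$ with entries between $-bnW$ and $H+(j+1)a$. The sequence $z_0,z_1,\dots$ is bad, since $z_j\le z_k$ with $j<k$ would put $z_k$ in $V_{j+1}\subseteq V_k$. By Fact 2.1 we get $V_{j+1}=V_j$ within an Ackermannian number of steps, and from then on the sets are constant. Searching the game tree to that depth decides the question. ∎

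### Proof of Proposition 5.5

*Item 1.* Call an edge *internal* if it lies within the MSCC of a live state. Consider the following game on sets $Z$ of live states, starting from the set of all of them. The system picks $o$ and the environment picks $i$. Then $Z$ is replaced by the set of targets of the internal edges $e$ that leave states of $Z$, are labeled $i$ and have $c(e,o)=0$. The system wants to reach $\emptyset$. This reachability game can be solved in exponential time.

If the system wins, it wins positionally within $2^n$ steps. Restarting after each win gives a finite-state system. An accepting run eventually takes only internal edges, and from then on it pays at least $1$ between consecutive restarts. The margin is thus at least $2^{-n}$.

Conversely, if $\mathrm{opt}(L)>0$, then all $\mathrm{val}_q$ are positive by Theorem 4.5. The system treats the live states $q$ one at a time. After input $u$, the surviving paths that started at $q$ end in $P(q,u)$, and by Lemma 4.4 it can make all of them pay within a bounded number of steps. So it wins the game.

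*Item 2.* For each transition labeled $(i',o')$ and each $i\in I$, create an edge labeled $i$ that costs $0$ if $(i,o)=(i',o')$ and $1$ otherwise. Theorem 4.5 applies to this cost automaton, so it suffices to compute each $\mathrm{val}_q$. We use the bounded-difference argument of [2, 16].

In a strongly connected graph with at most $n$ vertices, there is a path of length $n^2$ from $r$ to $p$ whenever some path from $r$ to $p$ has length congruent to $n^2$ modulo the period [22]. Moreover, every path of the NBA is now available on every input. So for $|u|\ge n^2$, every state with a finite entry in $v_u$ can be reached from the state that was cheapest $n^2$ steps earlier. Hence all finite entries of $v_u$ are within $n^2$ of $\min v_u$. For shorter $u$ this is immediate.

The vectors $v_u-\min v_u$ thus take at most $(n^2+2)^n$ values, and $\min v_u$ grows by $0$ or $1$ in each step. Therefore $\mathrm{val}_q$ is the value per round of a perfect-information mean-payoff game of exponential size with weights $0$ and $1$. Such games have optimal positional strategies and are solvable in time polynomial in their size [25]. ∎

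### Proof of Lemma 6.3 (From games to languages)

Number the replies of each move $1,\dots,R$, with repetitions if needed. A *link* is a tuple $(s,m,b,r',r,j)$, where $m$ is a move enabled in state $s$, its reply $b$ contains an assignment $r:=r'+z$, and $j$ is a coordinate. The *weight* of the link is $z_j$. Let $O$ consist of the moves, the links and a fresh letter $\bot$. Put
$$\ell=2K+2\Delta+1,\qquad \theta=(\Delta+1)/\ell,\qquad I=\{1,\dots,\ell\}\times O\times\{1,\dots,R\}.$$

An input is *well-formed* if its first components count $1,\dots,\ell$ cyclically. Each block of $\ell$ letters then describes a round. We call the second components of its first $2K$ letters its *votes*. The executed move is the enabled move that has more than $K$ votes, or abort if there is none. The reply is the third component of the last letter.

We define $(x,y')\notin L$ iff $x$ is well-formed and the rounds it describes have a thread such that, in every block:

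- the first $2K$ letters of $y'$ equal the votes;
- the next $\Delta+1+k$ letters of $y'$ equal the link used by the thread in this round, where $k$ is the weight of that link.

The remaining $\Delta-k$ letters are unconstrained.

Every block displays its link, and hence the control state, at least once. So the definition amounts to a condition on the first block and a condition on every two consecutive blocks. The complement of $L$ is therefore a non-empty safety language, definable with $\mathbf X$ and one $\mathbf G$.

*Item 1.* In each block the system outputs the controller's request $2K$ times, and then outputs $\bot$. It decodes the executed move and the reply from the input and passes them to the controller.

Let $(x,y')\notin L$. In each block, $y'$ differs from the system's output in the $\Delta+1+k$ link positions. If the controller is overruled, its request has at most $K$ votes, so $y'$ differs in at least $K$ further positions. The first $t$ blocks thus contain at least
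$$(\Delta+1)t+w_t\ \ge\ (\Delta+1+\delta)t-C$$
differences. This gives the bound for both $\limsup$ and $\liminf$.

*Item 2.* Feed $\sigma$ a well-formed input in which each vote equals the output of $\sigma$ at the same position. This is possible because that output depends on earlier inputs only. The controller requests the move that these votes select. The environment's reply is written into the last letter of the block, and all remaining components get fixed default values. The only memory needed is that of $\sigma$.

Given an obedient play and a thread, overwrite the link positions in the output of $\sigma$ with the links of the thread. The resulting word is outside $L$, and its first $t$ blocks contain at most $(\Delta+1)t+w_t$ changes. ∎

### Proof of Lemma 6.4 (Balancing)

To *run* a script, the controller requests its moves in order until the episode closes or it is overruled. Once overruled, it requests abort until the episode closes.

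Consider a completed episode with $k$ overrulings. If $k=0$, its gain is an exit, which we call its *outcome*.

If $k\ge1$, trace the closing register back to the moment just before the first overruling. We arrive at a register other than $h$, with some offset $z$. Each overruled round adds at least $K-\Delta=E+2$ in every coordinate, and a final obeyed abort subtracts $1$. So the gain is at least $z+(E+1)+(k-1)$. In this case we call $z+(E+1)$ the outcome.

A script has finitely many possible outcomes. If it is λ-profitable, all of them have positive price at $\lambda$, and hence at all nearby prices. By compactness there are finitely many scripts and a rational $\eta\in(0,1]$ such that, for every price $\lambda$, one of these scripts has $\lambda\cdot z\ge2\eta$ for all its outcomes $z$.

The controller maintains a *debt* $\beta\ge0$ in $\mathbb Q^d$, initially zero. It runs a script suited to the price $\beta/\|\beta\|_1$, or any of the scripts if $\beta=0$. After outcome $z$ it replaces $\beta$ by $\beta'=\max(0,\beta-z+\eta)$. If $G$ bounds $\|z-\eta\|_2^2$ over all outcomes, then
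$$\|\beta'\|_2^2\ \le\ \|\beta\|_2^2-2\beta\cdot(z-\eta)+G\ \le\ \|\beta\|_2^2-2\eta\|\beta\|_1+G.$$

The norm can therefore grow only while $\|\beta\|_1<G/(2\eta)$, so $\beta$ is bounded. Its entries have a fixed denominator, so it takes finitely many values. To determine the outcome, the controller only needs to remember its position in the script and, after an overruling, which register each register descends from. Its memory is thus finite.

By induction, the first $m$ outcomes sum to at least $m\eta-\beta$. So, up to a bounded total error, a completed episode with $k$ overrulings contributes at least $\eta+\max(k-1,0)$ to every coordinate.

Let $N$ bound the lengths of the scripts, and put $\delta=\eta/(N+2)$. Such an episode has at most $N+k+1$ rounds, and $\eta+\max(k-1,0)\ge\delta(N+k+1)$. An unfinished episode with $k$ overrulings has at most $N+k$ rounds, and it has raised every register by at least $k-N\Delta$. Hence all registers are at least $\delta t-C$ after $t$ rounds, for a constant $C$. ∎

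In the next two proofs, the assignments listed for a move form its continuing reply. The clock is decremented, and all other registers that are not mentioned keep their values.

### Proof of Theorem 6.5

Given a reset machine with counters $c_1,\dots,c_m$, we build a register machine of dimension one. Its control states are home and the states of the reset machine. It has additional registers $r_1,\dots,r_m$, where $r_j-r_0$ represents $2c_j+1$. The moves are as follows.

- From home, the move *start* sets every $r_j:=r_0+1$ and enters the initial state of the reset machine.
- Every transition is a move. It sets $r_j:=r_j+2$ for an increment, $r_j:=r_j-2$ for a decrement, and $r_j:=r_0+1$ for a reset.
- A decrement of $c_j$ also has a reply that closes at $r_j-2$. Its gain $2c_j-1$ is positive if the decrement is legal, and is $-1$ if $c_j=0$.
- Every move except abort also has a reply that closes at $r_0+1$.

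Let $E=0$ and $K=\Delta+2$. In each of the two reductions we apply Lemma 6.3 to obtain $L$, $\theta$ and $\ell$.

*The strict threshold.* Give the target control state one more move, whose only reply closes at $r_0+1$. If the target is reachable, a run that reaches it gives a profitable script. Then $\mathrm{opt}(L)>\theta$ by Lemmas 6.4 and 6.3(1).

If the target is unreachable, fix $N$. Let the environment obey, close every illegal decrement with gain $-1$, close every episode in its $N$-th round at the latest, and otherwise continue. Each episode then either gains $-1$, or lasts $N$ rounds and gains at most $1$. Since episodes have bounded length, every thread has $\limsup w_t/t\le1/N$. By Lemma 6.3(2), and since $N$ is arbitrary, $\mathrm{opt}(L)\le\theta$.

*The non-strict threshold.* Use no target. Suppose the reset machine has an infinite run. Let the controller repeatedly run the script that consists of start, the first $N$ transitions of this run, and abort. As in the proof of Lemma 6.4, an overruled episode gains at least $1$. Every other episode either gains at least $1$, or lasts $N+2$ rounds and gains $-1$. Within an episode, no register drops by more than $(N+2)\Delta$. So all registers stay at least $-t/N-C$ for a constant $C$. By Lemma 6.3(1), and since $N$ is arbitrary, $\mathrm{opt}(L)\ge\theta$.

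If there is no infinite run, then by König's lemma all runs are shorter than some $N$. Let the environment obey, close illegal decrements with gain $-1$, and otherwise continue. Every episode then ends within $N+1$ rounds with gain $-1$. Hence $\mathrm{opt}(L)\le\theta-1/((N+1)\ell)<\theta$.

Both claims now follow from Fact 2.2. ∎

### Proof of Theorem 6.6

**Preparing the automaton.** We reduce from Fact 2.3, and first arrange that $\Pr(w)\ne1/2$ for all $w$. Let $B_0$ be a common denominator of all entries, so that $\Pr(w)-1/2$ is an integer multiple of $B_0^{-|w|-1}/2$.

There is a three-state automaton with acceptance probability $1/2-B_0^{-|w|-1}/4$. It puts mass $1/2$ on a rejecting sink, mass $1/(4B_0)$ on a rejecting transient state, and the rest on an accepting sink. On every letter, the transient state stays put with probability $1/B_0$ and otherwise moves to the accepting sink. The equal mixture of the two automata never assigns probability $1/2$, and it exceeds $1/2$ on the same words as the original.

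Let the resulting automaton have states $1,\dots,m$, and let $B$ be a common denominator of its entries.

**Geometry.** Let $\Phi(z_1,z_2)=(z_2,z_1+z_2)$. This matrix is symmetric, and $\lambda^*$ is the only price that is an eigenvector of it. We have $\lambda^*\cdot\Phi z=\varphi\,(\lambda^*\cdot z)$. Since $\varphi$ is irrational, $\{\lambda^*\cdot z: z\in\mathbb Z^2\}$ is dense in $\mathbb R$. Put $\mathbf u=(1,0)$ and $\nu=\lambda^*\cdot\mathbf u\in(0,1)$.

A *step* is one of $\pm(1,0)$ and $\pm(0,1)$. Every $z\in\mathbb Z^2$ can be reached from $0$ by steps while staying within $\ell_\infty$-distance $1$ of the segment from $0$ to $z$. We call such a sequence of steps a *straight walk*.

**The machine.** It has dimension two and two control states besides home.

The first state uses registers $r_1$ and $r_2$. It is entered from home by a move that sets both to $r_0-1$. It has the following moves.

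- For each step $e$, a move that sets $r_1:=r_1+e$ and $r_2:=r_2-\Phi e$.
- The move *settle*, whose two replies close at $r_1$ and at $r_2$.

After steps with sum $z$, the offsets of these registers are $z-1$ and $-\Phi z-1$.

The second state uses registers $t_j$, $s_{a,j}$ and $g$, for all states $j$ and letters $a$ of the probabilistic automaton. It is entered from home by a move that sets $t_j:=r_0+B\alpha_j\mathbf u$, $s_{a,j}:=r_0$ and $g:=r_0-\mathbf u$. It has the following moves.

- The move *add*$(j,e)$, for a step $e$, sets $t_j:=t_j-Be$ and $g:=g+2f_je$. It also sets $s_{a,k}:=s_{a,k}+BM_a(j,k)e$ for all $a$ and $k$.
- The move *read*$(a)$ has a reply closing at each $t_j$. Its continuing reply sets $t_j:=s_{a,j}$ for all $j$, sets all $s_{a',j}:=r_0$, and sets $g:=r_0-\mathbf u$.
- The move *finish* has only closing replies, one at each $t_j$ and one at $g$.

Suppose an episode has read $a_1\cdots a_k$. The read moves split it into stages $0,\dots,k$. Let $p^i_j\in\mathbb Z^2$ be the sum of the steps added to $j$ in stage $i$. Let $\xi^i$ be the row vector with entries $(\lambda^*\cdot p^i_j)/\nu$. Put $\zeta^0=\alpha$ and $\zeta^i=\xi^{i-1}M_{a_i}$. By induction on the rounds, the current offsets have the following prices at $\lambda^*$:
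$$t_j:\ B\nu\,(\zeta^k-\xi^k)_j,\qquad s_{a,j}:\ B\nu\,(\xi^kM_a)_j,\qquad g:\ \nu\,(2\xi^kf-1).\tag{$*$}$$

Let $E=7Bm$ and $K=E+\Delta+2$, and obtain $L$ and $\theta$ from Lemma 6.3.

**Case 1: some word $a_1\cdots a_k$ has probability above $1/2$.** We give a profitable script for every price. By Lemmas 6.4 and 6.3(1), some finite-state system then has margin greater than $\theta$, for both definitions of rate.

Let $\lambda\ne\lambda^*$. The linear forms $\lambda\cdot z$ and $\lambda\cdot\Phi z$ are independent. So the cone where the first is positive and the second negative is open and non-empty, and it contains some $z\in\mathbb Z^2$ with $\lambda\cdot z>1$ and $\lambda\cdot\Phi z<-1$. Enter the first state, follow a straight walk to $z$, and settle. Both exits have positive price, and all offsets have price at least $-3\ge-E$.

Now let $\lambda=\lambda^*$. By density we can choose $p^0,\dots,p^k$ in turn so that
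$$\zeta^i_j-\epsilon<\xi^i_j<\zeta^i_j\quad\text{for all } i,j.$$
Stochastic matrices do not increase the $\ell_1$-norm of row vectors, so $\xi^i$ is within $(i+1)m\epsilon$ of $\alpha M_{a_1}\cdots M_{a_i}$. For small $\epsilon$, all $|\xi^i_j|$ are therefore at most $2$, and $2\xi^kf>1$.

Enter the second state, build each $p^i_j$ by a straight walk, read the letters between the stages, and finish. By $(*)$, all exits have positive price. Every partial sum of one of these walks has price at most $2\nu+1\le3$ in absolute value. So the prices of the offsets of $t_j$, $s_{a,j}$ and $g$ are bounded in absolute value by $3Bm+3B$, $3Bm$ and $6m+1$, resp. All three bounds are at most $E$.

**Case 2: all words have probability below $1/2$.** Consider the obedient environment that closes the episode whenever some reply gives a gain of negative price at $\lambda^*$, taking the first such reply, and otherwise continues. This is well defined, because every move without a continuing reply offers such a gain.

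- Abort gains $-1$ in both coordinates.
- Settle offers the prices $\lambda^*\cdot z-1$ and $-\varphi\,(\lambda^*\cdot z)-1$, and at least one of them is negative.
- At finish, suppose no $t_j$ has an offset of negative price. The same was true at all earlier read moves, so $(*)$ gives $\xi^i\le\zeta^i$ for all $i$. The matrices are non-negative, hence $\xi^k\le\alpha M_{a_1}\cdots M_{a_k}$. The offset of $g$ then has price at most $\nu\,(2\Pr(a_1\cdots a_k)-1)<0$.

So against this environment, every completed episode has a gain of negative price.

Assume towards contradiction that a finite-state system has margin at least $\theta$, and take its finite-memory controller from Lemma 6.3(2). For each coordinate, the threads of obedient plays are the paths of a finite weighted graph, whose vertices consist of a memory state, a control state and a register. A reachable negative cycle would give a thread of negative mean weight, and hence a margin below $\theta$. So there is no such cycle, and all registers are bounded below in all obedient plays.

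Now play against the environment above. If some episode never ends, the clock decreases without bound, a contradiction. Otherwise, each episode is determined by the controller's memory at its start, since the environment's choices depend only on the current episode. So only finitely many gains occur, and all have negative price. Then $\lambda^*\cdot r_0$ tends to $-\infty$, again a contradiction. Hence every finite-state system has margin less than $\theta$.

Finally, let rates be defined by $\liminf$, take any system, and play its controller against the same environment. If some episode never ends, the thread through $h$ has mean weight $-1$. Otherwise the common value of the registers has negative price after every episode. One of its coordinates is then negative infinitely often, and every thread in that coordinate has $\liminf w_t/t\le0$. By Lemma 6.3(2), the margin is at most $\theta$. Together with Case 1, this proves the last statement of the theorem. ∎
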